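# Bayesian deep nets learn every small circuit when depth is proportional to width

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayesian bound explains generalization only if some posterior fits the data while staying close to the prior. We prove that such posteriors exist for fully connected nets with independent Gaussian weights, provided that depth is proportional to width. The prior then gives probability at least $\exp(-\mathrm{poly}(s))$ to every multi-class classifier computed by a Boolean circuit of size $s$. The Bayesian posterior therefore learns it from $\mathrm{poly}(s)$ examples, under any input distribution. For leaky ReLU nets with depth-scaled slopes, the bound does not depend on the size of the net. For ordinary tanh nets, the dependence is polylogarithmic. Depth is necessary: when the ratio of width to depth is superpolynomial in the input dimension, the same nets cannot learn parity from polynomially many examples.

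## 1. Introduction

Deep nets generalize with far more parameters than training examples. A popular Bayesian explanation is that random weights already favor simple functions, so that the prior acts as an Occam's razor. PAC-Bayesian theory makes the missing step precise. The bound of Adi et al. (2020) has three parts: the empirical risk, a complexity term that they study through input gradients, and the KL-divergence from the posterior to the prior. They measure the divergence after training, and it is in the thousands even for small nets. To explain why a very large net generalizes, one has to show that it can fit the target at a divergence that does not grow with its size.

In this work we show that it can, for every target with a small circuit, when the depth $L$ is comparable to the width $H$. The prior is the usual Gaussian one. It has no sparsity, no heavy tails and no hyperparameter tuned to the target. We also prove a converse. For very wide nets with $L\le H$, Bayesian inference learns all polynomial-size circuits from polynomially many examples **if and only if $H/L$ is polynomially bounded**.

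The proof rests on one observation. Stretching a direction by a factor $1+g$ in a single layer costs about $Hg^2$ in divergence. A constant stretch spread over $N$ layers therefore costs about $H/N$, which is bounded when $N$ is proportional to $H$. Random layers produce faint copies of products of their input features. A deep net can thus amplify chosen products at bounded cost, and by repeating this it can evaluate a circuit.

## 2. Related work

Norm-based bounds (Bartlett et al., 2017; Golowich et al., 2018) and PAC-Bayesian bounds (McAllester, 1999; Dziugaite and Roy, 2017; Adi et al., 2020; Gat et al., 2022) certify a net or a posterior once it has been found. They do not determine which targets the Gaussian prior can learn.

At fixed depth, a wide Bayesian net converges to a Gaussian process (Neal, 1996; Lee et al., 2018). Deviations from this limit are governed by $L/H$ (Hanin and Nica, 2020; Roberts et al., 2022). Li et al. (2022) showed that, at a fixed ratio and with suitably scaled activations, the Gram matrix of the hidden features converges to a diffusion. We borrow their view of this matrix as a drift plus a martingale. The closest Bayesian analyses in this regime are by Hanin and Zlokapa (2023, 2024), who solve deep linear nets exactly and treat weakly nonlinear nets perturbatively. Our result is non-perturbative and covers arbitrary circuits.

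Valle-Pérez et al. (2019) and Mingard et al. (2025) argued, with extensive experiments, that the prior of a deep net is biased toward simple functions. Buzaglo et al. (2024) proved that a random interpolating net with quantized weights learns a narrow teacher. Their sample bound grows at least linearly with the width of the student. Nagayasu and Watanabe (2023) bound the free energy of an overparameterized ReLU net by a teacher-dependent multiple of $\log m$, where $m$ is the sample size, plus a constant that depends on the student. Wang and Yang (2026) derive related PAC-Bayesian bounds.

Other guarantees use different models. Polson and Ročková (2018) use sparse priors. Vaintrob and Hänni (2026) study width-robust learnability at fixed depth under mean-field scaling. Abbe and Sandon (2020) prove universality of gradient descent from a specially designed initialization. To our knowledge, no earlier result gives a circuit-size guarantee for the usual Gaussian prior that is independent of, or polylogarithmic in, the size of the net.

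## 3. Background

Inputs are $x\in\{-1,1\}^d$ and labels are $y\in\{1,\dots,k\}$, with $k\ge2$. The training set $S$ consists of $m$ independent examples from a distribution $D$. A net of width $H>d$ and depth $L\ge2$ computes
$$
u_0=\frac{(1,x,0,\dots,0)}{\sqrt{d+1}},\qquad u_t=\frac{\sigma(W_tu_{t-1})}{\sqrt H},\qquad f_w(x)=\kappa W_{L+1}u_L, \tag{1}
$$
where $W_1,\dots,W_L\in\mathbb R^{H\times H}$ and $W_{L+1}\in\mathbb R^{k\times H}$. Under the prior $p$, all entries are independent standard Gaussians. Moving the normalizations into the hidden weights gives the usual variance, one over the fan-in. We treat two activations.

- **(T)** $\sigma=\tanh$, with $\kappa=\sqrt L$.
- **(R)** The leaky ReLU $\sigma(z)=z+|z|/\sqrt L$, with $\kappa=1$. Bringing the two slopes together as depth grows is a standard way to keep deep rectifier nets from degenerating (Zhang et al., 2022; Li et al., 2022).

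The factor $\kappa$ offsets the decay of tanh activations with depth. It does not affect the label that a net predicts.

For a loss $\ell$, let $R_D(w)$ and $R_S(w)$ be the risk and the empirical risk. For the zero-one loss, with ties counted as errors, we write $\mathrm{err}_D$ and $\mathrm{err}_S$. The *Bayesian posterior* is $q_S(w)=p(w)e^{-mR_S(w)}/Z_S$, where $\ell$ is the negative log-likelihood (NLL) of the softmax of $f_w$.

**Theorem 1** (Alquier et al., 2016)**.** *Fix $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every distribution $q$ satisfies*
$$
\mathbb E_qR_D\le \mathbb E_qR_S+\frac{C(\lambda,p)+KL(q\|p)+\log(1/\delta)}{\lambda}, \tag{2}
$$
*where $C(\lambda,p)=\log\mathbb E_{w\sim p,\,S}\,e^{\lambda(R_D(w)-R_S(w))}$.*

We will control the divergence by the complexity of the target.

**Definition 1.** A classifier $h:\{-1,1\}^d\to\{1,\dots,k\}$ has *size at most $s$* if a circuit of NAND gates with $s$ wires computes its one-hot encoding. The count includes the $d$ input bits $(1+x_i)/2$ and $k$ distinct output wires.

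We write $X\lesssim Y$ or $X=O(Y)$ for a bound up to an absolute constant, and $X\asymp Y$ for two-sided bounds. Norms are Euclidean or operator norms unless marked. For a matrix $F$ of full column rank, $F^+=(F^\top F)^{-1}F^\top$. Its *orthonormalization* is $F(F^\top F)^{-1/2}$.

## 4. PAC-Bayesian bounds for nets as deep as they are wide

Our main theorem bounds from below the prior probability that the net computes a given classifier on every input.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Gamma=\max(L/H,H/L)$ and*
$$
\Delta(s)=(s\Gamma)^C\ \text{ in case (R)},\qquad \Delta(s)=(s\Gamma\log H)^C\ \text{ in case (T)}.
$$
*If $h$ has size at most $s$ and $H\ge\Delta(s)$, then for every $B\ge1$,*
$$
p\Big(w:\ f_w(x)_{h(x)}\ge f_w(x)_y+B\ \text{ for all }x\text{ and all }y\ne h(x)\Big)\ \ge\ e^{-\Delta(s)B^2}.
$$

**Proof.** We construct a distribution $q$, close to $p$, under which this event has probability at least $1/2$. There are five steps. The first describes how random layers move vectors. The second writes the circuit as a noise-tolerant sequence of quadratic maps. The third amplifies a subspace at small cost, and the fourth finds a subspace that holds the value of the next map. The fifth combines these operations.

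### Step 1: Random layers

Let $G$ be a standard Gaussian. For a preactivation variance $v>0$, define
$$
\mu(v)=\mathbb E\,\sigma'(\sqrt vG),\qquad \Phi(v)=\mathbb E\,\sigma(\sqrt vG)^2,\qquad \psi_v(z)=\frac{\sigma(\sqrt v z)}{\mu(v)\sqrt v}-z .
$$
Integration by parts gives $\mathbb E[G\psi_v(G)]=0$. Set $\alpha(v)=L^{-1/2}$ and $j=2$ in case (R). Set $\alpha(v)=v$ and $j=3$ in case (T), where only $v\le2$ will occur. Then
$$
|\psi_v(z)|+|\partial_z\psi_v(z)|+v|\partial_v\psi_v(z)|\lesssim\alpha(v)(1+|z|^3). \tag{3}
$$
In case (R), this holds because $\mu=1$ and $\psi_v(z)=|z|/\sqrt L$. In case (T), use $\partial_z\psi_v=\operatorname{sech}^2(\sqrt vz)/\mu(v)-1$ and $\psi_v=z(\tau(vz^2)/\mu(v)-1)$, where $\tau(y)=\tanh(\sqrt y)/\sqrt y$. Both $\tau$ and $\mu$ equal $1$ at zero and have bounded derivatives, and $\mu\gtrsim1$.

Let $\mathrm{He}_j$ be the $j$-th Hermite polynomial. Then
$$
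b(v):=(-1)^j\,\mathbb E[\mathrm{He}_j(G)\psi_v(G)]/\sqrt{j!}\ \asymp\ \alpha(v), \tag{4}
$$
provided in case (T) that $v$ is below an absolute constant. Indeed, the expectation is $\sqrt{2/(\pi L)}$ in case (R). In case (T) it is $v\,\mathbb E\sigma'''(\sqrt vG)/\mu(v)$, and $\sigma'''(0)=-2$.

Under $q$, each hidden layer will have the form $W_t=\tilde W_tA_t$. Here $\tilde W_t$ is a fresh standard Gaussian matrix and $A_t$ is determined by the past. We split the net into blocks and restart the layer index in each block. Given $\gamma_0>0$, write
$$
u_t=\gamma_t\tilde u_t,\qquad \nu_t=\|A_{t+1}\tilde u_t\|,\qquad v_t=\gamma_t^2\nu_t^2,\qquad\gamma_{t+1}=\gamma_t\mu(v_t).
$$
Equation (1) becomes
$$
\tilde u_{t+1}=H^{-1/2}\Big(\tilde W_{t+1}A_{t+1}\tilde u_t+\nu_t\,\psi_{v_t}\big(\tilde W_{t+1}A_{t+1}\tilde u_t/\nu_t\big)\Big). \tag{5}
$$
In case (R), $\gamma_t$ is constant. In case (T), $\mu(v)^{-2}-1\asymp v$, so
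$$
\gamma_t^{-2}\asymp\gamma_0^{-2}+\sum_{i<t}\nu_i^2. \tag{6}
$$

Within this proof, $w$ denotes a row of $\tilde W_t$. Attach to each row an independent standard Gaussian vector $\chi$. We say that $z_0,z_1,\ldots\in\mathbb R^H$ is *transported with source $\xi$* if $z_0$ is fixed and the coordinate of $z_t$ belonging to row $w$ is
$$
H^{-1/2}\big(\langle w,z_{t-1}\rangle+\xi_t(w,\chi)\big).
$$
The function $\xi_t$ must be determined before layer $t$ and satisfy $\mathbb E[w\,\xi_t(w,\chi)]=0$. Expectations of sources are always over a fresh pair $(w,\chi)$.

Put $|\xi|=\sup_{l\ge1}l^{-3/2}\|\xi\|_{L^{2l}}$. The *budget* of the sequence at time $t$ is $(\|z_0\|^2+\sum_{i\le t}|\xi_i|^2)^{1/2}$. By (3), the nonlinear term in (5) is a source with $|\xi_{t+1}|\lesssim\nu_t\alpha(v_t)$.

**Lemma 1.** *Let $M\ge2$ and $C_0M^{7/2}\sqrt{N/H}\le\zeta\le1$, where $C_0$ is a large absolute constant. Let $z,z'$ be transported with sources $\xi,\xi'$, and fix $U,U'>0$. With probability at least $1-3e^{-M}$, at every time $t\le N$ at which their budgets are at most $U$ and $U'$,*
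$$
\|z_t\|\le2U,\qquad\Big|\langle z_t,z_t'\rangle-\langle z_0,z_0'\rangle-\sum_{i\le t}\mathbb E\,\xi_i\xi_i'\Big|\le\zeta UU'.
$$

*Proof.* Let $\varphi_t,\varphi'_t$ be functions of a row, determined before layer $t$, with $L^{2M}$ norms $O(M^{3/2})$. Listed layer by layer, the $NH$ variables $H^{-1}(\varphi_t\varphi_t'-\mathbb E\varphi_t\varphi_t')$ are martingale differences with $L^M$ norms $O(M^3/H)$.

Martingale differences satisfy $\|\sum X_i\|_{L^M}^2\le(M-1)\sum\|X_i\|_{L^M}^2$ (Rio, 2009). Doob's inequality therefore gives, with probability at least $1-e^{-M}$,
$$
\max_{t\le N}\Big|\sum_{i\le t}\Big(\frac1H\sum_{\text{rows}}\varphi_i\varphi_i'-\mathbb E\varphi_i\varphi_i'\Big)\Big|\le\zeta. \tag{7}
$$

Rescale so that $U=U'=1$. Take $\varphi_t=\langle w,z_{t-1}\rangle+\xi_t$, replaced by zero from the first $t$ at which the budget exceeds $1$ or $\|z_{t-1}\|>2$. Define $\varphi_t'$ likewise. Before stopping, the row average is $\langle z_t,z'_t\rangle$ and the expectation is $\langle z_{t-1},z'_{t-1}\rangle+\mathbb E\xi_t\xi_t'$, so (7) telescopes. Applied to $(z,z)$ and $(z',z')$, it bounds the squared norms by $1+\zeta$. Hence only the budget can cause stopping. Applied to $(z,z')$, it gives the second claim. ∎

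We also need to describe the first layers under the prior. For standard Gaussians $G,G'$ with correlation $\rho$, let
$$
\Psi_{v,v'}(\rho)=\frac{\mathbb E[\sigma(\sqrt vG)\sigma(\sqrt{v'}G')]}{\sqrt{\Phi(v)\Phi(v')}} .
$$
The infinite-width variances and kernels are given by $\bar v_0=1$, $\bar v_{t+1}=\Phi(\bar v_t)$, $K_0(\rho)=\rho$ and $K_{t+1}=\Psi_{\bar v_t,\bar v_t}\circ K_t$. The next lemma is proved in the Appendix.

**Lemma 2.** *We have $\sum_{t<L}\alpha(\bar v_t)^2\lesssim1$ and $\kappa^2\mathbb E_p\|u_L\|^2\lesssim1$. In case (T), $\bar v_t\asymp1/(1+t)$.*

*Let $N\le L$, and let $M,\zeta$ be as in Lemma 1, with $\zeta$ below an absolute constant. Run the first $N$ layers under the prior, with $\gamma_0=1$, on fixed inputs $x,x'$. With probability at least $1-3e^{-M}$, for all $t\le N$,*
$$
v_t=(1+O(\zeta))\bar v_t,\qquad\nu_t\asymp1,\qquad \frac{\langle u_t(x),u_t(x')\rangle}{\bar v_t}=K_t\big(\langle u_0(x),u_0(x')\rangle\big)+O(\zeta).
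$$

### Step 2: The circuit as a sequence of quadratic maps

Keep a real number $\omega_i$ for each of the $s$ wires, starting from $\omega=(x,0,\dots,0)$. The first map replaces each input coordinate by $(1+\omega_i)/2$. After that, repeat a cycle of three maps:

1. Keep the inputs, and replace each gate coordinate by $1-\omega_i\omega_l$, where $i,l$ are the wires feeding it.
2. Replace every coordinate $\omega_i$ by $\omega_i^2$.
3. Replace every coordinate $\omega_i$ by $2\omega_i-\omega_i^2$.

After $3s+1$ maps, $\omega$ holds the wire values of the circuit and no longer changes.

The last two maps restore noisy bits, in the spirit of von Neumann (1956). Suppose that an error of at most $10^{-4}$ is added to each coordinate at the start and after every map. If a cycle starts within $0.01$ of the exact Boolean values, then the errors after its three maps are at most $0.021$, $0.043$ and $0.002$. Thus the error never exceeds $0.05$.

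Let $r=s+1$. A vector $a=(a_0,\dots,a_s)$ with $a_0>0$ *represents* $\omega=(a_i/a_0)_{i\ge1}$. If $T$ is one of the maps above, then
$$
Q(a)=\frac{a_0^j}{3\sqrt r}\,\big(1,T(\omega)\big)
$$
represents $T(\omega)$ and is a homogeneous polynomial map of degree $j$. Write its components as $Q_i(a)=\langle Q_i,a^{\otimes j}\rangle$, with symmetric tensors $Q_i$. Then $\sum_i\|Q_i\|_F^2\le1$, so $Q$ is $3$-Lipschitz on the unit ball. Also, $Q_0(a)\gtrsim r^{-2}$ whenever $\|a\|\asymp1$ and $\|\omega\|_\infty\le2$.

We now fix the parameters. Let $M_0$ be a sufficiently large absolute constant. Put $M=\lceil M_0s\Gamma\rceil$ in case (R) and $M=\lceil M_0s\Gamma\log H\rceil$ in case (T). Choose $C$ so that $H\ge\Delta(s)$ implies $\Delta(s)\ge M^{64}$. Set
$$
N=\lfloor H/M^{30}\rfloor,\qquad g=M/N,\qquad\zeta=M^{-11},\qquad\beta=\bar\alpha\sqrt N,
$$
where $\bar\alpha=L^{-1/2}$ in case (R) and $\bar\alpha=M^2/N$ in case (T). Lemmas 1 and 2 then apply to blocks of up to $3N$ layers. Moreover,
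$$
\beta\le M^{-13},\qquad (1+g)^N\ge e^{M/2}\ge M^6/\beta^2. \tag{8}
$$
The last inequality uses $\beta^2\ge M^{-31}$ in case (R) and $\beta^2\ge1/H$ in case (T).

A *frame* is a matrix $P\in\mathbb R^{H\times r}$ with orthonormal columns. An activation $u$ is *clean in $P$* if $\|u-PP^\top u\|\le M\beta\|u\|$ and
$$
\|u\|\ge1\ \text{ in case (R)},\qquad NM^{-3/2}\le\|u\|^{-2}\le NM^{1/2}\ \text{ in case (T)}.
$$
This definition has no implicit constants, so constants will not accumulate from block to block.

### Step 3: Amplification

Let $F$ be a matrix with $H$ rows and between $r$ and $2r$ columns. Mark $r$ of its columns, and let $J$ be the projection onto the corresponding coordinates. An *amplification block* consists of $N$ layers with
$$
F_0=F,\qquad F_{t+1}=H^{-1/2}\tilde W_{t+1}F_t,\qquad A_{t+1}=I+gF_tJF_t^+ .
$$
If $\|F_t^\top F_t-I\|>1/2$, we use $A_{t+1}=I$ instead. The output frame $P'$ is the orthonormalization of the marked columns of $F_N$.

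When it is used, $\Pi=F_tJF_t^+$ is idempotent, has rank $r$ and has norm at most $\sqrt3$. Given the past, the rows of $W_{t+1}$ are independent with law $\mathcal N(0,A_{t+1}^\top A_{t+1})$. The conditional divergence of this layer from the prior is
$$
\frac H2\Big(2r\big(g-\log(1+g)\big)+g^2\|\Pi\|_F^2\Big)\le2Hrg^2. \tag{9}
$$

**Lemma 3.** *Suppose that $\|F^\top F-I\|\le M\zeta$, and that the input of the block is $u_0=\gamma_0(Fc+e)$ with $F^\top e=0$. Suppose that, for some $E\in[\beta,1]$,*
$$
\|c\|\asymp1,\qquad\|e\|\lesssim E,\qquad EM^{-6}\le\|Jc\|\lesssim E .
$$
*Assume $\gamma_0\ge1$ in case (R), and $NM^{-3/2}\lesssim\gamma_0^{-2}\lesssim NM^{1/2}$ in case (T). Then, with probability at least $1-M^3e^{-M}$, the output $u_N$ is clean in $P'$, and $P'^\top u_N$ is a positive multiple of $Jc+O(EM^{-9})$. Here $Jc$ is read as a vector in $\mathbb R^r$.*

*Proof.* Let $e_t$ start from $e$ and be transported with the source in (5). Define $c_0=c$ and
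$$
c_{t+1}=c_t+gJ(c_t+F_t^+e_t).
$$
As long as $\|F_t^\top F_t-I\|\le1/2$, induction gives
$$
\tilde u_t=F_tc_t+e_t,\qquad A_{t+1}\tilde u_t=F_tc_{t+1}+e_t .
$$

Apply Lemma 1 to all pairs of columns of $F_t$, which have zero source and budget at most $2$. Apply it also to $e_t$ and each column, with every budget bound $U=2^lE$, $0\le l\le3M$. All these events hold with probability at least $1-M^3e^{-M}$, and we work on their intersection. In particular, $\|F_t^\top F_t-I\|\le2M\zeta$ throughout.

Put $\theta=\|Jc\|$, $\Lambda_t=(1+g)^t$ and $n_t=1+\theta\Lambda_t$. Note that $n_t\lesssim\Lambda_t\le e^M$. We prove by induction that, for $t<N$,
$$
\nu_t\,\alpha(v_t)\le\sqrt M\,n_t\,\bar\alpha . \tag{10}
$$
If (10) holds before time $t$, the budget of $e_t$ is $O(E+\sqrt M\beta n_t)$. Take the smallest listed $U$ above this budget. Since $F^\top e=0$, Lemma 1 gives
$$
\|e_t\|\lesssim E+\sqrt M\beta n_t,\qquad\|F_t^+e_t\|\lesssim\sqrt r\,\zeta\,(E+\sqrt M\beta n_t). \tag{11}
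$$
Since $r\le2M/M_0$, we get $\|F_t^+e_t\|\le M\zeta E\Lambda_t$. The same bounds hold at earlier times, so
$$
\|\Lambda_{t+1}^{-1}Jc_{t+1}-Jc\|\le\sum_{i\le t}g\Lambda_{i+1}^{-1}\|F_i^+e_i\|\le M^2\zeta E=EM^{-9}. \tag{12}
$$
This is at most $\theta M^{-3}$. The unmarked coordinates of $c_t$ do not change, so $\|c_{t+1}\|\asymp n_t$. By (11), $\|e_t\|\lesssim n_t$ and $\|F_t^+e_t\|\lesssim\sqrt r\zeta n_t$. It follows that $\nu_t\asymp n_t$, which proves (10) in case (R).

In case (T), (6) gives
$$
v_t^{-1}\asymp n_t^{-2}\Big(\gamma_0^{-2}+\sum_{i<t}n_i^2\Big)\gtrsim\min(\gamma_0^{-2},1/g). \tag{13}
$$
For the last inequality, $n_t\lesssim1$ when $t\le1/g$. Otherwise, the last $\lfloor1/g\rfloor$ terms of the sum are comparable to $n_t^2$. Thus $v_t\le M^2/N$, which proves (10) in this case too.

By (8), $\theta\Lambda_N\ge1/\beta$. By (11), the unmarked columns and $e_N$ together contribute $O(\sqrt M\beta\theta)$ to $\tilde u_N/\Lambda_N$. The marked columns of $F_N$ equal $P'(I+O(M\zeta))$. Hence (12) gives
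$$
P'^\top\tilde u_N/\Lambda_N=Jc+O(EM^{-9}),
$$
and the relative size of the part of $\tilde u_N$ outside $P'$ is $O(\sqrt M\beta)\le M\beta$.

Finally, $\|\tilde u_N\|\asymp n_N\ge1/\beta$. In case (R) this gives $\|u_N\|\ge1$. In case (T), the calculation in (13) gives $N/M\lesssim\|u_N\|^{-2}\lesssim N$. So $u_N$ is clean. ∎

### Step 4: Multiplication

A *multiplication block* consists of $N$ layers drawn from the prior, so it costs no divergence. Given a frame $P$ and a map $Q$ from Step 2, we construct directions in which the output of the block holds $Q$.

Let $\mathbf{He}_j$ be the Hermite tensor of order $j$ on $\mathbb R^r$, and set $\hat Q_i(z)=(-1)^j\langle Q_i,\mathbf{He}_j(z)\rangle/\sqrt{j!}$. For any frame $\bar P$ and unit vector $\hat u$, Hermite orthogonality gives
$$
\mathbb E\,\hat Q_i(\bar P^\top w)\hat Q_l(\bar P^\top w)=\langle Q_i,Q_l\rangle,\qquad \mathbb E\,\hat Q_i(\bar P^\top w)\,\psi_v(\langle w,\hat u\rangle)=b(v)\,Q_i(\bar P^\top\hat u). \tag{14}
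$$
The matrix $\Sigma=(\langle Q_i,Q_l\rangle)_{i,l}$ has trace at most $1$, so $\Sigma\preceq I$.

Transport the columns of $P$ with zero source to obtain $P_t$, and let $\bar P_t$ be its orthonormalization. Starting from $V_0=0\in\mathbb R^{H\times r}$, transport column $i$ of $V_t$ with source
$$
\xi^i_t=N^{-1/2}\Big(\hat Q_i(\bar P_{t-1}^\top w)+\big((I-\Sigma)^{1/2}\chi\big)_i\Big),\qquad\chi\in\mathbb R^r .
$$
These sources are orthogonal to linear functions of $w$ and have second-moment matrix $I/N$. Gaussian hypercontractivity gives $|\xi_t^i|\lesssim N^{-1/2}$. Put $F=[P_N,V_N]$ and mark the columns of $V_N$.

**Lemma 4.** *Let $u_0$ be clean in $P$, and suppose that $a=P^\top u_0/\|u_0\|$ represents a vector $\omega$ with $\|\omega\|_\infty\le2$. With probability at least $1-M^3e^{-M}$, the matrix $F$ and the output $u_N$ satisfy the hypotheses of Lemma 3 with $E=M\beta$. Moreover, for some $\eta>0$,*
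$$
Jc=\eta\,Q(a)+O(EM^{-10}),\qquad \eta\,Q_0(a)\ge2EM^{-6}.
$$

*Proof.* Take $\gamma_0=\|u_0\|$. The vector $e_t=\tilde u_t-P_ta$ is transported with the source in (5), and $\|e_0\|\le E$. Apply Lemma 1 to all pairs among $e_t$ and the columns of $P_t$ and $V_t$. Use the budget bound $2E$ for $e_t$ and an absolute constant for the columns.

Suppose that $\nu_i\le2$ and $\alpha(v_i)\le\bar\alpha$ for $i<t$. The squared budget of $e_t$ is then at most $E^2+O(\beta^2)\le4E^2$. So $\|e_t\|\le4E$, and
$$
\tilde u_t=\bar P_ta+O(M\zeta),\qquad\nu_t=1+O(M\zeta).
$$
In case (T), (6) gives $v_t^{-1}\asymp\gamma_t^{-2}\asymp\|u_0\|^{-2}+t$. Since $u_0$ is clean, in both cases $M^{-3}\bar\alpha\le\alpha(v_t)\le\bar\alpha$. By induction, these estimates hold for all $t\le N$. They include the condition on $\gamma_N$ that Lemma 3 requires.

Lemma 1 also gives $\|F^\top F-I\|\lesssim r\zeta$. Together with (14), it gives
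$$
V_N^\top e_N=N^{-1/2}\sum_{t<N}b(v_t)\,\nu_t\,Q\big(\bar P_t^\top\tilde u_t/\nu_t\big)+O(\sqrt r\zeta E)=\eta\,Q(a)+O(M\zeta E),
$$
where $\eta=N^{-1/2}\sum_{t<N}b(v_t)$. By (4), $\beta M^{-3}\lesssim\eta\lesssim\beta$. Since $Q_0(a)\gtrsim r^{-2}$ and $r\le2M/M_0$, we obtain $\eta Q_0(a)\ge2\beta M^{-5}=2EM^{-6}$.

Now write $\tilde u_N=Fc+e$ with $F^\top e=0$. Then $c=(a,0)+F^+e_N$, so $\|c\|\asymp1$. Also $\|e\|\le\|e_N\|\le4E$ and $Jc=V_N^\top e_N+O(M\zeta E)$. The claims follow. ∎

A multiplication block followed by an amplification block therefore turns a clean activation representing $\omega$ into a clean activation representing $T(\omega)$. The error in each coordinate is $O(M^{-3})\le10^{-4}$.

### Step 5: Assembling the net

Write $L=N_0+N+2Nn$ with $N\le N_0<3N$. Since $L\ge NM^{29}$, we have $n\ge3s+1$.

Draw the first $N_0$ layers from the prior. Let $P_0$ consist of the first $r$ coordinate vectors, transport it with zero source, and let $a=P_0^\top u_0$. This vector represents $(x,0,\dots,0)$. By Lemma 2, the budget of $\tilde u_t-P_ta$ is $O(1)$. Lemma 1 then gives
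$$
\tilde u_{N_0}=P_{N_0}c+e,\qquad P_{N_0}^\top e=0,\qquad c=a+O(\sqrt r\zeta),\qquad\|e\|\lesssim1,
$$
and $\|P_{N_0}^\top P_{N_0}-I\|\le r\zeta$. Also $\gamma_{N_0}=1$ in case (R), and $\gamma_{N_0}^{-2}\asymp N$ in case (T).

Next use an amplification block with $F=P_{N_0}$ and $J=I$. By Lemma 3 with $E=1$, its output is clean and represents $(x,0,\dots,0)$ to within $10^{-4}$.

Use the remaining hidden layers for $n$ pairs of multiplication and amplification blocks, one pair for each successive map of Step 2. At the end, $u_L$ is clean in a frame $P$, and $P^\top u_L$ represents the wire values to within $0.05$. In both cases $\kappa\|u_L\|\ge1$.

Let row $y$ of $W_{L+1}$ be a standard Gaussian vector plus $M^2B$ times the column of $P$ for output wire $y$. Except with probability $2ke^{-M^2/2}$, the Gaussian parts change each logit by at most $\kappa M\|u_L\|$. The reference coordinate satisfies $(P^\top u_L)_0\gtrsim\|u_L\|/\sqrt r$. Hence the logit of $h(x)$ exceeds all others by at least $B$.

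Every frame and every $A_t$ depends only on the circuit, the earlier weights and the auxiliary variables $\chi$. None depends on $x$. We have therefore defined a single distribution $q$ that serves all inputs. There are at most $M^{31}$ blocks, so the probability of a failure on some input is
$$
O(2^dM^{34}e^{-M})\le1/2 .
$$

Apply the chain rule for divergence to the weights and the auxiliary variables, and then discard the latter. By (9),
$$
KL(q\|p)\le2HLrg^2+kM^4B^2/2\le M^{63}+M^5B^2 .
$$
Every event $\mathcal E$ satisfies $q(\mathcal E)\log(1/p(\mathcal E))\le KL(q\|p)+\log2$. For the event in the theorem, this gives $\log(1/p(\mathcal E))\le M^{64}B^2\le\Delta(s)B^2$. ∎

### 4.1 Deep nets

The distribution constructed above is only a witness. The learner performs ordinary Bayesian inference and needs to know neither the circuit nor its size.

**Corollary 1.** *Consider the setting of Theorem 2.*

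*(i) Suppose that $y=h(x)$, where $h$ has size at most $s$ and $H\ge\Delta(s)$. For every input distribution, with probability at least $1-\delta$, the Bayesian posterior satisfies*
$$
\mathbb E_{w\sim q_S}\,\mathrm{err}_D(w)\le\frac{2\big(\Delta(s)\log^2(2km)+1+\log(1/\delta)\big)}{m}.
$$

*(ii) Let $D$ be arbitrary and let $q\propto p\,e^{-\sqrt m\,\mathrm{err}_S}$. With probability at least $1-\delta$, for every $s$ with $\Delta(s)\le H$ and every $h$ of size at most $s$,*
$$
\mathbb E_{w\sim q}\,\mathrm{err}_D(w)\le \mathrm{err}_S(h)+\frac{\Delta(s)+\log(1/\delta)+1/8}{\sqrt m}.
$$

**Proof.** For (i), take $B=\log(2km)$. On the event in Theorem 2, every example has NLL at most $1/m$. Thus $-\log Z_S\le\Delta(s)B^2+1$.

A misclassified example has likelihood at most $1/2$, so $\mathbb E_De^{-\ell}\le e^{-\mathrm{err}_D(w)/2}$ for every $w$. By independence,
$$
\mathbb E_S\Big[Z_S\,\mathbb E_{q_S}e^{m\,\mathrm{err}_D/2}\Big]=\mathbb E_p\mathbb E_S\,e^{m\,\mathrm{err}_D/2-mR_S}\le1 .
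$$
Markov's and Jensen's inequalities give (i).

For (ii), apply Theorem 1 to the zero-one loss with $\lambda=\sqrt m$. Hoeffding's lemma gives $C(\lambda,p)\le1/8$, and $q$ minimizes the right side of (2). Compare $q$ with the prior conditioned on the event in Theorem 2, with $B=1$. That distribution has empirical error $\mathrm{err}_S(h)$ and divergence at most $\Delta(s)$. ∎

In case (R), both bounds are unchanged as $H$ and $L$ tend to infinity at a fixed ratio.

### 4.2 Nets that are much wider than deep

We now show that a dependence on $H/L$ cannot be avoided. The target is parity, which has size $O(d)$.

**Theorem 3.** *Let $k=2$, let $x$ be uniform, and let $y$ be its parity. Suppose that $d\to\infty$ and that $H/L$ grows faster than every power of $d$. In both cases (R) and (T), for every fixed $A\ge1$ and $\varepsilon>0$, and all large $d$,*
$$
p\big(\mathrm{err}_D(w)\le1/2-3\varepsilon\big)\le e^{-d^A}.
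$$
*Consequently, if $m$ is polynomial in $d$, then $\mathbb E_{q_S}\mathrm{err}_D\ge1/2-o(1)$, uniformly over training sets.*

**Proof.** We first compare the net with its infinite-width kernel. We then show that its decision function is rarely small and is close to a low-degree polynomial.

Let $n=\lceil d^A\rceil$ and $\rho(x,x')=(1+\langle x,x'\rangle)/(d+1)$. Apply Lemma 2 with $N=L$, $M=3n$ and $\zeta=C_0M^{7/2}\sqrt{L/H}$. Then $\zeta$ decays faster than every power of $d$. Except with probability $3\cdot4^de^{-3n}$, the hidden weights satisfy
$$
\hat K(x,x'):=\langle u_L(x),u_L(x')\rangle/\bar v_L=K_L(\rho(x,x'))+O(\zeta)\quad\text{for all }x,x'.
$$
Fix such weights. The difference of the two logits, suitably normalized, is a centered Gaussian process $f$ with covariance $\hat K$.

*The kernel.* The Hermite expansion shows that each $\Psi_{\bar v_t,\bar v_t}$ is a probability generating function (Daniely et al., 2016; Liang and Tran-Bach, 2022). Its linear coefficient is $(1+\mathbb E\psi_{\bar v_t}^2)^{-1}$, and its derivative at $1$ is at most $1+\mathbb E(\partial_z\psi_{\bar v_t})^2$. By (3) and Lemma 2,
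$$
K_L(\rho)=\sum_l\pi_l\rho^l,\qquad\pi_l\ge0,\qquad\sum_l\pi_l=1,\qquad\sum_ll\pi_l\lesssim1 .
$$
For $l\ge2$, keep only the terms of the composition in which one layer contributes its coefficient of degree $l$ and all other layers contribute linearly. This gives
$$
\pi_l\ge e^{-O(l)}\sum_{t<L}[\rho^l]\,\Psi_{\bar v_t,\bar v_t}.
$$
In case (R), the sum is at least half the squared $l$-th normalized Hermite coefficient of $|z|$. In case (T), its first term is a fixed multiple of that of $\tanh$. Neither function is a polynomial. Hence $\pi_l\ge c_l>0$ for infinitely many $l$, with $c_l$ independent of $L$.

*The function is rarely small.* Fix such an $l>3A$. Call two inputs *separated* if $|\rho(x,x')|\le d^{-1/3}$. On any $n$ pairwise separated inputs, the matrix $(\rho^l)$ is at least $(1-nd^{-l/3})I$. All other powers of $\rho$ are positive semidefinite kernels, so $\hat K\succeq(c_l/2)I$ on these inputs for large $d$. Bounding the Gaussian density shows that $|f|\le\gamma$ at all $n$ inputs with probability at most $(2\gamma/\sqrt{c_l})^n$.

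A uniform input fails to be separated from a given one with probability $e^{-\Omega(d^{1/3})}$. So, if the set $\{|f|\le\gamma\}$ has measure at least $\varepsilon$, then $n$ independent inputs lie in it and are pairwise separated with probability at least $(\varepsilon/2)^n$. By Fubini's theorem,
$$
\Pr_f\big[\Pr_x(|f(x)|\le\gamma)\ge\varepsilon\big]\le\Big(\frac{4\gamma}{\varepsilon\sqrt{c_l}}\Big)^n\le e^{-2n}
$$
for a small constant $\gamma=\gamma(A,\varepsilon)>0$.

*The function is close to a polynomial.* For a constant integer $b$, let $f^>$ be the part of $f$ of Fourier degree above $b$. Consider its covariance operator on $L^2$ of the uniform measure. The terms $\rho^l$ with $l\le b$ do not contribute to it. Its norm is at most
$$
\max_x\mathbb E_{x'}|\rho(x,x')|^{b+1}+O(\zeta)=O_b(d^{-(b+1)/2}).
$$
The low-degree subspace has dimension at most $(d+1)^b$, so its trace is at most
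$$
\sum_{l>b}\pi_l+O(\zeta(d+1)^b)=O(1/b)+o(1).
$$
Choose $b>2A$ so large that $\mathbb E\|f^>\|\le\gamma\sqrt\varepsilon/2$ for large $d$. Gaussian concentration gives $\|f^>\|\le\gamma\sqrt\varepsilon$, except with probability $e^{-2n}$.

Outside these exceptional events, $f$ has the sign of a polynomial of degree at most $b$ on all but a $2\varepsilon$ fraction of inputs. The sign of such a polynomial agrees with parity on at most a $1/2+O(b/\sqrt d)$ fraction of inputs (Aspnes et al., 1994). The exceptional probabilities sum to at most $e^{-n}$, which proves the first claim.

Finally, Lemma 2 bounds the prior mean of the NLL on each example by a constant. Jensen's inequality gives $Z_S\ge e^{-O(m)}$. The likelihood is at most $1$, so $q_S\le e^{O(m)}p$. Choose $A$ with $m=o(d^A)$, and let $\varepsilon$ tend to zero. ∎

Say that architectures $(H(d),L(d))$ *learn small circuits* if for every polynomial $s(d)$ there is a polynomial $m(d)$ with the following property. For all large $d$, every target of size at most $s(d)$ and every input distribution, $\mathbb E_S\mathbb E_{q_S}\mathrm{err}_D\le0.1$.

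**Corollary 2.** *Let $L\le H$, and let $H$ grow faster than every power of $d$. In case (T), assume also that $\log H$ is polynomially bounded. The architectures learn small circuits if and only if $H/L$ is bounded by a polynomial in $d$.*

**Proof.** If $H/L$ is polynomially bounded, then so is $\Delta(s(d))$, and Corollary 1(i) applies. Otherwise, Theorem 3 applies along a subsequence. ∎

## 5. Discussion and Future Work

Independent Gaussian weights act as an Occam's razor for circuit size once depth is comparable to width. For these nets and targets, polynomial sample complexity is decided by the ratio of depth to width, and the number of parameters enters at most logarithmically.

The result has several limits. The polynomial is large: the proof gives $M^{64}$, and we have not tried to optimize it. The guarantee is statistical, and we give no efficient way to sample from the posterior. Our inputs are Boolean, and our generalization bounds concern classification error rather than calibration. The proof also needs the layers to become nearly linear, so it does not cover the ReLU with fixed slopes. The optimal exponent and the behavior of the fixed-slope ReLU remain open.

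## A. Appendix

### A.1 Proof of Lemma 2

*Deterministic variances.* In case (R), $\Phi(v)=(1+1/L)v$, and the first claims are immediate.

In case (T), all variances are at most $1$. The function $\Phi$ is smooth on $[0,1]$, with $\Phi(v)<v$ for $v>0$ and $\Phi(v)=v-2v^2+O(v^3)$. Hence
$$
\vartheta(v)=1/\Phi(v)-1/v
$$
extends to a positive Lipschitz function on $[0,1]$. Since $1/\bar v_t=1+\sum_{i<t}\vartheta(\bar v_i)$, we have $\bar v_t\asymp1/(1+t)$, and $\sum_t\alpha(\bar v_t)^2$ is bounded. Also $\Phi(v)\le v/(1+cv)$ for an absolute $c>0$. This bound is increasing and concave, so Jensen's inequality gives $\mathbb E\|u_L\|^2\le1/(1+cL)$.

*Random variances.* Define
$$
\check u_t=u_t\prod_{i<t}\big(v_i/\Phi(v_i)\big)^{1/2},\qquad Y_t=\|\check u_t\|^2,
$$
and use primes for the input $x'$. The coordinates of $\check u_{t+1}$ are
$$
H^{-1/2}\sqrt{Y_t/\Phi(v_t)}\;\sigma(\langle w,u_t\rangle),
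$$
so $Y_t$ is a martingale with $Y_0=1$. We have $|\sigma(z)|\le2|z|$ and $\Phi(v)\gtrsim v$. Thus (7) applies to the three pairs formed from $\check u$ and $\check u'$, stopped when $Y_t$ or $Y_t'$ leaves $[1/2,2]$. On the resulting event, $Y_t,Y_t'=1+O(\zeta)$, and stopping never occurs.

In case (R), $v_t=Y_t\bar v_t$. In case (T), the identity $Y_{t+1}/v_{t+1}=Y_t/\Phi(v_t)$ gives
$$
Y_t/v_t=1+\sum_{i<t}Y_i\vartheta(v_i).
$$
So $v_t\asymp1/(1+t)$. Subtracting the recursion for $1/\bar v_t$ shows that $\epsilon_t=|v_t/\bar v_t-1|$ satisfies
$$
\epsilon_t\lesssim\zeta+\sum_{i<t}\frac{\epsilon_i}{(1+i)^2}.
$$
The discrete Grönwall inequality gives $\epsilon_t\lesssim\zeta$. In both cases $\Phi(v)=\mu(v)^2v(1+\mathbb E\psi_v^2)$, so
$$
\nu_t^2=Y_t\prod_{i<t}(1+\mathbb E\psi_{v_i}^2)\asymp1 .
$$

*Correlations.* Since $\mathbb E[G\psi_v(G)]=0$,
$$
\Psi_{v,v'}(\rho)=\frac{\rho+\mathbb E[\psi_v(G)\psi_{v'}(G')]}{\sqrt{(1+\mathbb E\psi_v^2)(1+\mathbb E\psi_{v'}^2)}} .
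$$
The derivative in $\rho$ of the expectation in the numerator is $\mathbb E[\partial_z\psi_v(G)\,\partial_z\psi_{v'}(G')]$. By (3), when $v,v'\asymp\bar v_t$, the function $\Psi_{v,v'}(\rho)-\rho$ and its derivatives in $\rho$, $\log v$ and $\log v'$ are all $O(\alpha(\bar v_t)^2)$.

Let $X_t=\langle\check u_t,\check u_t'\rangle$ and $\rho_t=X_t/\sqrt{Y_tY_t'}$. The conditional mean of $X_{t+1}-X_t$ is
$$
\sqrt{Y_tY_t'}\,\big(\Psi_{v_t,v_t'}(\rho_t)-\rho_t\big).
$$
Therefore (7) gives
$$
|X_t-K_t(\rho_0)|\lesssim\zeta+\sum_{i<t}\alpha(\bar v_i)^2\big(\zeta+|X_i-K_i(\rho_0)|\big).
$$
Grönwall's inequality yields $\rho_t=K_t(\rho_0)+O(\zeta)$. Since $\langle u_t,u_t'\rangle=\sqrt{v_tv_t'}\,\rho_t$, the lemma follows. ∎
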